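# Optimal Risk Bounds for Trained Regression Models Using the Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koo and Kil (2008) bounded the expected absolute error of a regression model by its empirical error and its modulus of continuity. Their bounds can fail once the model is trained on the samples. This paper determines the optimal bound of this type for trained models. From the $N$ inputs alone we compute $N/2$ matching distances, and we show that the modulus of continuity averaged over these distances controls the generalization gap. The bound holds for all continuous functions at once, on every compact metric space, with numerical constants and with no logarithmic cost for adapting to the modulus. Up to a factor of 32 and a confidence term of order $N^{-1/2}$, it is optimal for every data distribution, every modulus and every sample size. A version with a single distance has the best possible leading coefficient. On the unit cube, we find the exact worst-case order for every modulus in every dimension. The resulting model selection criterion satisfies an oracle inequality for candidates trained by any method.

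**Keywords:** regression models, model selection, risk bounds, modulus of continuity, optimal matching

## 1. Introduction

A regression model is judged by its expected risk, but only its empirical risk can be observed. Model selection criteria add a penalty to make up the difference. The penalties of Akaike (1973) and Schwarz (1978) count parameters, so they treat all networks of one size alike. Koo and Kil (2008) proposed to measure the trained function itself through its modulus of continuity, and they derived the modulus of continuity information criterion (MCIC) from a risk bound. Related bounds are known for Lipschitz functions (von Luxburg and Bousquet, 2004; Gottlieb et al., 2017; Chuang et al., 2021; Hou et al., 2023). In those results the type of regularity is fixed before the samples are drawn, whereas the modulus of a trained model is a whole function of the scale and is known only after training.

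This leaves two questions: at which scales should the modulus be evaluated, and how small can a valid penalty be? We answer both. The scales are the successive increments in the cost of matching one half of the inputs to the other half. The average of the modulus over these scales is, up to a numerical factor and the usual confidence term, the smallest valid penalty. One list of scales serves all moduli, and nothing about the input distribution needs to be known.

Section 2 describes the problem and the earlier bounds. Section 3 introduces the matching distances and states the risk bounds, their optimality and the selection criterion. Section 4 evaluates the penalty on the unit cube, and Section 5 concludes. The proofs are in the appendices.

## 2. Risk Bounds for Regression Models

Let $(X,d)$ be a compact metric space, for example a compact subset of $\mathbb R^m$. The samples $(x_i,y_i)$, $i=1,\dots,N$, are drawn independently from a distribution $P$ on $X\times\mathbb R$ with $E|y|<\infty$ and input distribution $\mu$. We take $N=2M$ even; otherwise one sample is left out of the empirical risk. For an estimation function $g\in C(X)$, put

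$$R(g)=E|y-g(x)|,\qquad R_{emp}(g)=\frac1N\sum_{i=1}^N|y_i-g(x_i)|,\qquad \mathcal E(g)=R(g)-R_{emp}(g).$$

We fix a function $f\in C(X)$ that does not depend on the samples, and write $\varepsilon=y-f(x)$ and $\sigma^2=E\varepsilon^2\in[0,\infty]$. If $f$ is the target function, then $\varepsilon$ is the noise. The choice $f=0$ is also allowed and gives penalties that can be computed. We do not assume that $\varepsilon$ is centered or independent of $x$.

The modulus of continuity of $u\in C(X)$ is

$$\omega(u,t)=\max\{|u(x)-u(x')|: d(x,x')\le t\}.$$

Theorem 2 of Koo and Kil (2008), which uses the coordinatewise version of this modulus, states that with probability at least $1-\delta$,

$$R(g)\le R_{emp}(g)+\Big\{\omega(f-g,h_0)+|f(x_{i_0})-g(x_{i_0})|+\sigma\sqrt{2/\delta}\Big\}\sqrt{\frac{\ln(2/\delta)}{2N}}. \tag{1}$$

Here $h_0$ measures the spacing of the inputs, $x_{i_0}$ is one of the inputs, and the first two terms in braces serve as an upper bound on $\|f-g\|_\infty$. Their Theorem 1, for $m=1$, has a similar last term and also contains $N^{-2}\sum_{i,j}(|y_i-y_j|+|g(x_i)-g(x_j)|)$.

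Both proofs apply Hoeffding's inequality with $g$ held fixed, and neither bound extends to trained functions. To see this, let $\mu$ be uniform on $[0,1]^m$, let $y=f(x)=0$, and consider the polynomial

$$g(x)=\prod_{i=1}^N\Big(1-\big(1-\|x-x_i\|_2^2/m\big)^k\Big).$$

It takes values in $[0,1]$ and has zero empirical risk, while $R(g)\to1$ as $k\to\infty$. Both bounds would give $R(g)\le\sqrt{\ln(2/\delta)/(2N)}$.

The closest bounds that do apply to trained functions are the following.

- For a class fixed in advance, the gap is controlled by the maximum discrepancy between two halves of the sample (Bartlett et al., 2002) or by the Rademacher complexity (Bartlett and Mendelson, 2002). Lipschitz classes on metric spaces were treated by von Luxburg and Bousquet (2004) and Gottlieb et al. (2017).
- Chuang et al. (2021) bounded a margin risk by a Lipschitz constant times the cost of matching two independent samples. The idea of a matching cost as a penalty is theirs. Together with the preceding methods, it also handles any one modulus chosen in advance.
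- Hou et al. (2023) used the local Lipschitz constants of the trained function on a fixed partition. Their Lipschitz bound assumes bounded outputs and has order $N^{-1/(m+1)}$. They also treat Hölder classes of a prescribed order.

We need a bound for all moduli together. These form an infinite-dimensional family, and a union bound over a net of them costs logarithmic factors in $N$. In dimensions one and two, that cost can exceed the penalty itself.

Ashlagi et al. (2021) and Hanneke et al. (2023) measure regularity differently, by averaging local slopes under $\mu$. Their bounds are not functions of the modulus of continuity and are not comparable with ours.

## 3. Model Selection Criteria Based on Matching Distances

This section defines the scales at which the modulus is evaluated and then gives the risk bounds and the criterion.

### 3.1 The Modulus of Continuity and the Matching Distances

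Let $\mathcal M$ be the set of bounded, continuous, concave functions $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. They are nondecreasing, and we write $\omega(\infty)=\sup\omega$.

**Definition 1** *The concave modulus $\bar\omega_u\in\mathcal M$ of $u\in C(X)$ is the least concave majorant of $\omega(u,\cdot)$.*

We have $\bar\omega_u(\infty)=\max u-\min u\le2\|u\|_\infty$. If $X$ is a convex subset of $\mathbb R^m$, then $\omega(u,r)\le(1+r/t)\,\omega(u,t)$ for all $r,t>0$, and hence $\omega(u,t)\le\bar\omega_u(t)\le2\omega(u,t)$.

The simplest members of $\mathcal M$ are $\psi_s(t)=\min(t/s,1)$ for $s>0$, and every $\omega\in\mathcal M$ is a mixture of them. Indeed, let $s(\lambda)$ be the length of the interval on which $\omega'>\lambda$. Then $s(\cdot)$ is nonincreasing, and

$$\omega(t)=\int_0^\infty\min(t,s(\lambda))\,d\lambda=\int\psi_s(t)\,d\nu(s), \tag{2}$$

where $\nu$ is a measure of total mass $\int_0^\infty s(\lambda)\,d\lambda=\omega(\infty)$.

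**Definition 2** *A $k$-matching is a set of $k$ disjoint pairs $(i,j)$ with $i\le M<j$, and its length is $\sum d(x_i,x_j)$. Let $c_k$ be the least length of a $k$-matching, with $c_0=0$. The matching distances and their mean are*

$$h_k=c_k-c_{k-1}\quad(k=1,\dots,M),\qquad \bar h=c_M/M.$$

One run of the shortest augmenting path method gives all $c_k$ in $O(N^3)$ operations (Edmonds and Karp, 1972). For $\omega\in\mathcal M$ and $u\in C(X)$, define

$$\Omega(\omega)=\frac1M\sum_{k=1}^M\omega(h_k),\qquad W(\omega)=\min_\pi\frac1M\sum_{i=1}^M\omega\big(d(x_i,x_{M+\pi(i)})\big),$$

$$D(u)=\frac1M\sum_{i=1}^M\big(u(x_i)-u(x_{M+i})\big),$$

where $\pi$ runs over permutations. Clearly $D(u)\le W(\omega)$ whenever $\omega(u,\cdot)\le\omega$. The advantage of $\Omega$ over $W$ is that it is linear in $\omega$.

**Lemma 1** *We have $0\le h_1\le\dots\le h_M\le\operatorname{diam}X$, and for every $\omega\in\mathcal M$,*

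$$\Omega(\omega)\le W(\omega)\le\omega(\bar h).$$

*Moreover, $\Omega(\psi_s)=W(\psi_s)$ for every $s>0$.*

**Lemma 2** *For every $u\in C(X)$, we have $D(u)\le\gamma\,\Omega(\bar\omega_u)$, where $\gamma=5/\ln4<3.61$.*

The proofs are in Appendices A.1 and A.2. Both lemmas rest on classical ideas. Lemma 1 uses the exchange argument for matchings. Apart from its constant, Lemma 2 is an instance of the K-divisibility theorem of Brudnyi and Krugljak (1991); we give a short direct proof.

The next lemma compares $\Omega(\omega)$ with its mean for all moduli together.

**Lemma 3** *With suprema over all $\omega\in\mathcal M$ such that $\omega(\infty)\le1$, let*

$$T^+=\sup_\omega\Big(\Omega(\omega)-\tfrac{21}{20}E\Omega(\omega)\Big),\qquad T^-=\sup_\omega\Big(\tfrac{19}{20}E\Omega(\omega)-\Omega(\omega)\Big).$$

*Then $ET^+\le3/\sqrt M$ and $ET^-\le3/\sqrt M$.*

The proof is in Appendix A.3.

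### 3.2 Risk Bounds Based on Matching Distances

Throughout, $0<\delta<1$ and

$$\eta=\sqrt{\frac{\ln(6/\delta)}{N}}.$$

The first bound, like (1), evaluates the modulus at a single distance.

**Theorem 1** *With probability at least $1-\delta$, every $g\in C(X)$ satisfies*

$$|\mathcal E(g)-\mathcal E(f)|\le\bar\omega_{g-f}(\bar h)+11\|g-f\|_\infty\,\eta \tag{3}$$

*and*

$$R(g)\le R_{emp}(g)+\bar\omega_{g-f}(\bar h)+\big(11\|g-f\|_\infty+\sqrt2\,\sigma\big)\eta. \tag{4}$$

The proof is in Appendix A.5. The event does not depend on $g$, so $g$ may be trained by any method. The last term of (4) plays the role of the penalty in (1), with $\sigma$ in place of $\sigma/\sqrt\delta$. The term $\bar\omega_{g-f}(\bar h)$ is the cost of training.

No coefficient smaller than 1 in front of this term is valid on all spaces, even if 11 is replaced by a larger constant. For example, let $\mu$ be uniform on $N^2$ points at mutual distance 1, let $y=f=0$, and let $g$ be 0 on the inputs and 1 elsewhere. Then $\mathcal E(g)\ge1-1/N$ and $\bar\omega_g(\bar h)\le1$, while $\eta\to0$.

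For a particular distribution, however, a single distance can lose a power of $N$, as Section 4 shows. Our main theorem uses all the matching distances.

**Theorem 2** *With probability at least $1-\delta$, every $g\in C(X)$ satisfies*

$$|\mathcal E(g)-\mathcal E(f)|\le\frac4M\sum_{k=1}^M\bar\omega_{g-f}(h_k)+70\|g-f\|_\infty\,\eta \tag{5}$$

*and*

$$R(g)\le R_{emp}(g)+\frac4M\sum_{k=1}^M\bar\omega_{g-f}(h_k)+\big(70\|g-f\|_\infty+\sqrt2\,\sigma\big)\eta. \tag{6}$$

The proof is in Appendix A.6. It also shows that (3) and (5) hold for every loss $\ell(y-g(x))$ with $\ell$ convex and 1-Lipschitz. This includes the quantile losses and, after scaling, the Huber losses.

The bound (5) is attained, up to constants, under every distribution.

**Theorem 3** *Let $X$, $P$, $f$, $N$ and $\omega\in\mathcal M$ be arbitrary. With probability at least $1-\delta$, there is $g\in C(X)$ with $\bar\omega_{g-f}\le\omega$ and $\|g-f\|_\infty\le\omega(\infty)$ such that*

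$$\mathcal E(g)-\mathcal E(f)\ge\frac1{8M}\sum_{k=1}^M\omega(h_k)-2\,\omega(\infty)\,\eta. \tag{7}$$

The proof is in Appendix B.1. Consider any bound on $\mathcal E(g)-\mathcal E(f)$ that is valid for all functions with this modulus and norm. It may be designed for this one $\omega$, and it may use full knowledge of $P$. By (7), it improves on (5) by at most a factor of 32 and a multiple of $\omega(\infty)\eta$.

Taking $f=0$ in Theorem 2 gives the criterion

$$\mathrm{MCIC}^*(g)=R_{emp}(g)+\mathrm{pen}(g),\qquad \mathrm{pen}(g)=\frac4M\sum_{k=1}^M\bar\omega_g(h_k)+70\|g\|_\infty\,\eta. \tag{8}$$

**Corollary 1** *With probability at least $1-\delta$, the following holds for every family $\mathcal G\subset C(X)$, including families built from the samples. If $\hat g$ minimizes $\mathrm{MCIC}^*$ over $\mathcal G$, then*

$$R(\hat g)\le\inf_{g\in\mathcal G}\{R(g)+2\,\mathrm{pen}(g)\}.$$

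*This remains true if $\mathrm{pen}$ is replaced throughout by any upper bound on it.*

The proof is in Appendix A.7. The corollary needs no estimate of the noise variance, which may even be infinite.

The modulus can also be measured separately on the cells of a partition, following the idea of Hou et al. (2023).

**Corollary 2** *Fix a Borel partition $X_1,\dots,X_K$ of $X$, and let $N_j$ be the number of inputs in $X_j$. Let $h_{j,k}$ be the matching distances of the first $2\lfloor N_j/2\rfloor$ of these inputs, and let $\bar\omega^{\,j}_u$ be the concave modulus of $u$ on the closure of $X_j$. There is a numerical constant $C$ such that, with probability at least $1-\delta$, every $g\in C(X)$ satisfies*

$$|\mathcal E(g)-\mathcal E(f)|\le\frac8N\sum_{j,k}\bar\omega^{\,j}_{g-f}(h_{j,k})+C\|g-f\|_\infty\sqrt{\frac{K+\ln(1/\delta)}N}.$$

The proof is in Appendix A.8. The cost of the partition has the same order as in their bound. Here each cell may have its own arbitrary modulus, the outputs may be unbounded, and the output does not count as an extra dimension.

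### 3.3 The Penalty for Estimation Functions

For $g=w_0+\sum_{j=1}^nw_j\phi_j$, we have $\bar\omega_g\le\sum_j|w_j|\,\bar\omega_{\phi_j}$. Since $\Omega$ is linear, each kernel function can be treated separately.

- For $\phi_j(x)=\sin jx$ or $\cos jx$, we have $\bar\omega_{\phi_j}(t)\le\min(jt,2)$.
- For $\phi_j(x)=\tanh(v_j\cdot x+v_{j0})$, we have $\bar\omega_{\phi_j}(t)\le\min(\|v_j\|_2\,t,2)$.

Thus Corollary 1 applies to perceptrons with one hidden layer, with the penalty

$$\sum_{j=1}^n|w_j|\,\frac4M\sum_{k=1}^M\min(\|v_j\|_2\,h_k,2)+70\,\eta\sum_{j=0}^n|w_j|.$$

The distances $h_k$ are computed once and used for all candidates.

## 4. The Penalty on the Unit Cube

Let $X=[0,1]^m$ with the Euclidean distance. For $\omega\in\mathcal M$, define

$$\Psi(\omega)=\begin{cases}\displaystyle\frac1{\sqrt N}\int_{1/N}^1\frac{\omega(t)}{t^{3/2}}\,dt,&m=1,\\[3mm]\displaystyle\frac1{\sqrt N}\int_{1/\sqrt N}^1\frac{\omega(t)}{t^2\sqrt{1+\ln(Nt^2)}}\,dt,&m=2,\\[3mm]\omega(N^{-1/m}),&m\ge3.\end{cases}$$

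**Theorem 4** *There is a constant $C_m$, depending only on $m$, such that the following holds for all even $N\ge2$ and all $\omega\in\mathcal M$. For every input distribution, $E\Omega(\omega)\le C_m\Psi(\omega)$. For the uniform distribution, $E\Omega(\omega)\ge\Psi(\omega)/C_m$.*

The proof is in Appendix B.2. It builds on the known case $\omega(t)=t$, which for $m=2$ is due to Ajtai et al. (1984) and Talagrand (1992). Upper bounds for other costs were obtained by Bobkov and Ledoux (2020). By Lemmas 1 and 2 and the duality (D) of Appendix A, we have $\Omega\le W\le\gamma\Omega$. So Theorem 4 also gives the order of the expected matching cost for every concave cost function.

The following examples, with $\omega$ given on $[0,1]$, show what is gained.

- Let $m=1$ and $\omega(t)=t^\alpha$ with $0<\alpha<1/2$. The penalty has order $N^{-\alpha}$. Evaluating the modulus at the mean matching distance gives only $N^{-\alpha/2}$.
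- Let $m=2$ and $\omega(t)=t\exp\sqrt{1+\ln(1/t)}$. The penalty has order $\omega(N^{-1/2})(\ln N)^{1/4}$. The usual chaining integral $N^{-1/2}\int_{1/\sqrt N}^1\omega(t)t^{-2}dt$ and the matching estimate $\omega(\sqrt{\ln N/N})$ both have the larger order $\omega(N^{-1/2})(\ln N)^{1/2}$.
- Let $m=1$ and $\omega(t)=\sqrt t$. The order is $N^{-1/2}\ln N$, in agreement with the conjecture of Caracciolo et al. (2020). The preprint of Goldman and Trevisan (2023) reports the order $\sqrt{\ln N/N}$ here, proving the lower bound and quoting the upper bound. Theorem 4 improves that lower bound and rules out an upper bound of that order.

## 5. Conclusion

We have determined the smallest penalty that the modulus of continuity can provide for an arbitrary trained function. Up to constants and the confidence term, it is the average of the concave modulus over the matching distances. It is valid for all moduli at once and cannot be improved under any distribution.

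This optimality concerns bounds that use only the modulus and the norm of the function. Further knowledge of the model or the training method may give smaller bounds. We have not optimized the numerical constants in Theorems 2 and 3, and we have not tested the criterion by simulation.

## Appendix A.

This appendix proves the lemmas and the upper bounds. We write $Pq$ and $P_Nq$ for the expectation and the sample mean of a function $q$. By separability and continuity, all suprema below can be taken over countable sets. We use four standard results.

**(A)** (McDiarmid, 1989.) Suppose that changing one sample changes $Z$ by at most $c$. Then for $t\ge0$, each of $\Pr\{Z-EZ\ge t\}$ and $\Pr\{Z-EZ\le-t\}$ is at most $\exp(-2t^2/(Nc^2))$. For $c=1/M$ this equals $e^{-Mt^2}$.

**(B)** (Massart, 1990.) The distribution function $F$ of $\varepsilon$ and its empirical version $F_N$ satisfy $\Pr\{\|F-F_N\|_\infty>t\}\le2e^{-2Nt^2}$.

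**(C)** (Contraction; Meir and Zhang, 2003, Lemma 5.) For independent uniform signs $\xi_i$ and bounded real functions $a_i$ and $c$ of a parameter $\theta$,

$$E\sup_\theta\Big\{c(\theta)+\sum_i\xi_i|a_i(\theta)|\Big\}\le E\sup_\theta\Big\{c(\theta)+\sum_i\xi_ia_i(\theta)\Big\}.$$

**(D)** (Kantorovich–Rubinstein duality with Birkhoff's theorem; see Villani, 2003.) For two lists of equally many points in a metric space, the least length of a perfect matching equals the largest difference between the sums of a 1-Lipschitz function over the two lists. This applies in particular to the metric $\omega\circ d$, for nonzero $\omega\in\mathcal M$.

### A.1 Proof of Lemma 1

Take optimal matchings of sizes $k-1$ and $k+1$. Their symmetric difference consists of alternating paths and cycles, and one of these is a path with one more edge from the larger matching. Exchanging edges along this path gives two $k$-matchings of total length $c_{k-1}+c_{k+1}$. Hence $2c_k\le c_{k-1}+c_{k+1}$, that is, $h_k\le h_{k+1}$. Also $h_1\ge0$, and $h_k\le\operatorname{diam}X$ because any unused pair can be added to a $(k-1)$-matching.

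For numbers $0\le a_1\le\dots\le a_M$,

$$\sum_{i=1}^M\min(a_i,s)=\min_{0\le k\le M}\{a_1+\dots+a_k+(M-k)s\}. \tag{9}$$

Therefore $Ms\,\Omega(\psi_s)=\min_k\{c_k+(M-k)s\}$. In any perfect matching, the $k$ shortest pairs have total length at least $c_k$, so (9) shows that its mean $\psi_s$-cost is at least $\Omega(\psi_s)$. Integrating with (2), its mean $\omega$-cost is at least $\Omega(\omega)$. Thus $\Omega(\omega)\le W(\omega)$.

Completing an optimal $k$-matching arbitrarily gives $Ms\,W(\psi_s)\le c_k+(M-k)s$ for every $k$. Hence $W(\psi_s)=\Omega(\psi_s)$. Finally, Jensen's inequality applied to a perfect matching of length $c_M$ gives $W(\omega)\le\omega(\bar h)$. □

### A.2 Proof of Lemma 2

Let $s(\lambda)$ be as in (2) for $\omega=\bar\omega_u$. For $0\le\lambda\le\infty$, define

$$\omega_\lambda(t)=\int_0^\lambda\min(t,s(r))\,dr,\qquad u_\lambda(x)=\min_{z\in X}\{u(z)+\omega_\lambda(d(x,z))\}.$$

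Then $u_0$ is constant, $u_\infty=u$, and $u_\lambda$ is $\lambda$-Lipschitz for finite $\lambda$. For $\lambda<\lambda'$,

$$0\le u_{\lambda'}-u_\lambda\le\int_\lambda^{\lambda'}s(r)\,dr. \tag{10}$$

So $u_{4\lambda}-u_\lambda$ is $5\lambda$-Lipschitz with values in $[0,3\lambda s(\lambda)]$, and its modulus is at most $5\lambda\min(t,s(\lambda))$. The equality in Lemma 1 gives

$$D(u_{4\lambda}-u_\lambda)\le\frac{5\lambda}M\sum_k\min(h_k,s(\lambda)).$$

Fix $\theta\in[0,1]$ and sum over $\lambda=4^{j+\theta}$, $j\in\mathbb Z$. By (10), the functions on the left add up uniformly to $u-u_0$, so the left sides add up to $D(u)$. Integrating over $\theta$ yields

$$D(u)\le\frac5{\ln4}\cdot\frac1M\sum_k\int_0^\infty\min(h_k,s(\lambda))\,d\lambda=\gamma\,\Omega(\bar\omega_u).\qquad\square$$

### A.3 Proof of Lemma 3

Put $G(s)=\Omega(\psi_s)=W(\psi_s)$. For every sample, $G$ is nonincreasing in $s$. Changing one input changes $W(\psi_s)$ by at most $1/M$. By (2) and the linearity of $\Omega$,

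$$T^+=\sup_s\big(G(s)-\tfrac{21}{20}EG(s)\big)_+,\qquad T^-=\sup_s\big(\tfrac{19}{20}EG(s)-G(s)\big)_+. \tag{11}$$

For integers $j\ge0$, let $I_j=\{s>0: j\le\sqrt M\,EG(s)<j+1\}$. If $I_j$ is nonempty, put $U_j=\sup_{I_j}G$ and $V_j=\inf_{I_j}G$. By monotonicity, each is a limit of $G(s)$ along a deterministic sequence in $I_j$. Hence $\sqrt M\,EU_j\le j+1$ and $\sqrt M\,EV_j\ge j$. Both $U_j$ and $V_j$ satisfy (A) with $c=1/M$.

Let $t\ge0$. If $\sqrt M\,T^+>1+t$, then $\sqrt M(U_j-EU_j)>t+j/20$ for some $j$. If $\sqrt M\,T^->1+t$, then $\sqrt M(EV_j-V_j)>t+j/20$ for some $j$. Therefore

$$\Pr\{\sqrt M\,T^\pm>1+t\}\le\sum_{j\ge0}e^{-(t+j/20)^2}\le(1+10\sqrt\pi)e^{-t^2}\le19e^{-t^2}.$$

It follows that

$$E(\sqrt M\,T^\pm-1)_+^2\le\int_0^\infty\min(1,19e^{-r})\,dr=1+\ln19<4,$$

and so $\sqrt M\,ET^\pm\le3$. □

### A.4 Reduction to the Two Halves of the Sample

Since $\ln6>16/9$, we have $N^{-1/2}\le\frac34\eta$. The following lemma treats all amplitudes of $u$ without a union bound.

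**Lemma 4** *Let $p:C(X)\to[0,\infty)$ be continuous and nonrandom, with $p(\alpha u+\beta)=\alpha p(u)$ for $\alpha\ge0$ and $\beta\in\mathbb R$. Put*

$$\Delta=E\sup_{0\le u\le1}\{D(u)-p(u)\}\ge0.$$

*With probability at least $1-4\delta/6$, for all $u\in C(X)$ and $t\in\mathbb R$,*

$$\Big|(P-P_N)\big(|\varepsilon-t-u(x)|-|\varepsilon-t|\big)\Big|\le p(u)+\|u\|_\infty(2\Delta+8\eta). \tag{12}$$

**Proof** Call $v(e)=\min\{1,(e-a)_+/(b-a)\}$, where $a<b$, a ramp. With suprema over ramps $v$ and continuous functions $0\le u\le1$, define

$$Z^\pm=\sup_{u,v}\big\{\pm(P-P_N)|u(x)-v(\varepsilon)|-p(u)\big\}.$$

Symmetrize with an independent copy of the sample, assigning $p(u)/2$ to each copy, and then apply (C). This gives

$$\begin{aligned}EZ^\pm&\le E\sup_{u,v}\Big\{\frac1M\sum_{i=1}^N\xi_i|u(x_i)-v(\varepsilon_i)|-p(u)\Big\}\\&\le E\sup_u\Big\{\frac1M\sum_{i=1}^N\xi_i\big(u(x_i)-\tfrac12\big)-p(u)\Big\}+\frac1ME\sup_v\sum_{i=1}^N\xi_i\big(\tfrac12-v(\varepsilon_i)\big).\end{aligned} \tag{13}$$

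Let $S=\sum_i\xi_i$, so that $E|S|\le\sqrt N$. In the first term of the last line, reverse $|S|/2$ of the majority signs, chosen uniformly at random. This changes the supremum by at most $|S|/N$. The new signs are independent of the inputs, and exactly $M$ of them are positive. By exchangeability of the inputs, the new supremum has mean $\Delta$. So the first term is at most $\Delta+N^{-1/2}$.

In the second term, $\sum_i\xi_i/2$ has mean zero. Order the samples so that the $\varepsilon_i$ decrease. Then $(v(\varepsilon_i))_i$ is a convex combination of the vectors $(1,\dots,1,0,\dots,0)$, including the zero vector. Hence $\sup_v\sum_i(-\xi_i)v(\varepsilon_i)$ is at most the maximum of a simple random walk of $N$ steps. By the reflection principle, that maximum has mean at most $E|S|$. So the second term is at most $2N^{-1/2}$.

We have shown that $EZ^\pm\le\Delta+\frac94\eta$. By (A) with $c=1/N$, and by (B), with probability at least $1-4\delta/6$,

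$$\max(Z^+,Z^-)\le\Delta+\tfrac94\eta+\eta/\sqrt2,\qquad\|F-F_N\|_\infty\le\eta/\sqrt2. \tag{14}$$

Now take any $u\in C(X)$, with minimum $a$ and maximum $b$. If $a<b$, let $\tilde u=(u-a)/(b-a)$ and let $v$ be the ramp with endpoints $a,b$. For every real $e$,

$$|e-u(x)|-|e|=(b-a)|\tilde u(x)-v(e)|+q(e),\qquad q(e)=(a-e)_++(e-b)_+-|e|.$$

If $a=b$, the same identity holds without the first term on the right.

Substitute $e=\varepsilon-t$. A translate of a ramp is a ramp, so the first term contributes at most $p(u)+(b-a)\max(Z^+,Z^-)$ to the left side of (12). Since $\int|q'|\le|a|+|b|$, integration by parts shows that the second contributes at most $(|a|+|b|)\|F-F_N\|_\infty$. Both $b-a$ and $|a|+|b|$ are at most $2\|u\|_\infty$. As $2(\frac94+\sqrt2)<8$, (14) implies (12). □

The bound (12) extends to any convex 1-Lipschitz loss $\ell$. Indeed, $(1+\ell'_+)/2$ is the distribution function of a probability measure $\kappa$ on $[-\infty,\infty]$, and

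$$\ell(e-u)-\ell(e)=\int\big(|e-t-u|-|e-t|\big)\,d\kappa(t),$$

where the integrand at $t=\pm\infty$ is its limit $\pm u$. By bounded convergence, (12) also holds at $t=\pm\infty$, and it can then be integrated against $\kappa$.

### A.5 Proof of Theorem 1

Let $t_0=\inf\{t:\Pr\{\bar h\le t\}\ge\delta/6\}$. Then

$$\Pr\{\bar h\le t_0\}\ge\delta/6\ge\Pr\{\bar h<t_0\}.$$

Take $p(u)=\bar\omega_u(t_0)$, and let $T=\sup_{0\le u\le1}\{D(u)-p(u)\}$, so that $\Delta=ET$. By Lemma 1, $T\le0$ whenever $\bar h\le t_0$. Since $T$ satisfies (A) with $c=1/M$,

$$\delta/6\le\Pr\{T\le0\}\le e^{-M\Delta^2},$$

and hence $\Delta\le\sqrt2\,\eta$.

With probability at least $1-5\delta/6$, both (12) and $t_0\le\bar h$ hold. For $u=g-f$ and $t=0$, the left side of (12) is $|\mathcal E(g)-\mathcal E(f)|$. Since $2\sqrt2+8<11$, this proves (3).

For (4), we may assume $0<\sigma<\infty$. We use the lower tail bound for nonnegative variables (Maurer, 2003). From $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get $Ee^{\lambda(E|\varepsilon|-|\varepsilon|)}\le e^{\lambda^2\sigma^2/2}$ for $\lambda\ge0$. Chernoff's method then gives

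$$\Pr\{\mathcal E(f)>\sqrt2\,\sigma\eta\}\le\delta/6. \tag{15}$$

Together with (3), this proves (4). □

### A.6 Proof of Theorem 2

Take $p(u)=\frac{21}{20}\gamma\,E\Omega(\bar\omega_u)$, where $u$ is held fixed in the expectation. For $0\le u\le1$, Lemma 2 gives $D(u)-p(u)\le\gamma T^+$. Since $3/\sqrt M\le3.19\,\eta$, Lemma 3 gives $\Delta\le12\eta$.

By (11), $T^-$ satisfies (A) with $c=1/M$. So with probability at least $1-\delta/6$,

$$T^-\le3/\sqrt M+\sqrt2\,\eta\le4.61\,\eta.$$

On this event, since $21\gamma<4\cdot19$, every $u\in C(X)$ satisfies

$$p(u)\le4\cdot\tfrac{19}{20}E\Omega(\bar\omega_u)\le4\Omega(\bar\omega_u)+4\bar\omega_u(\infty)T^-\le4\Omega(\bar\omega_u)+37\|u\|_\infty\eta.$$

Insert this in (12) with $u=g-f$ and $t=0$. Since $37+24+8<70$, (5) holds with probability at least $1-5\delta/6$. Together with (15), this proves (6). □

### A.7 Proof of Corollary 1

On the event (5) with $f=0$, every $g\in\mathcal G$ satisfies

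$$R(\hat g)\le R_{emp}(\hat g)+\mathrm{pen}(\hat g)+\mathcal E(0)\le R_{emp}(g)+\mathrm{pen}(g)+\mathcal E(0)\le R(g)+2\,\mathrm{pen}(g).$$

The same inequalities hold for any larger penalty. □

### A.8 Proof of Corollary 2

Put $u=g-f$ and $\ell_u=|\varepsilon-u(x)|-|\varepsilon|$, so that $|\ell_u|\le\|u\|_\infty$. The claim is trivial for $K>N$, so let $K\le N$.

Condition on the cell of each input. Let $N_j'=2\lfloor N_j/2\rfloor$. If $N_j'>0$, let $P_j=P(\cdot\mid x\in X_j)$, and let $\hat P_j$ be the empirical distribution of the first $N_j'$ samples in that cell. Then

$$|(P-P_N)\ell_u|\le\sum_{j:N_j'>0}\frac{N_j'}N|(P_j-\hat P_j)\ell_u|+\|u\|_\infty\Big(\sum_j\Big|\mu(X_j)-\frac{N_j}N\Big|+\frac{2K}N\Big).$$

Let $T_j$ be the least nonnegative number such that, for all $u\in C(X)$,

$$|(P_j-\hat P_j)\ell_u|\le\frac8{N_j'}\sum_k\bar\omega_u^{\,j}(h_{j,k})+\frac{70\,T_j\|u\|_\infty}{\sqrt{N_j'}},$$

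and put $T_j=0$ if $N_j'=0$. Conditionally, the $T_j$ are independent, and Theorem 2 gives $\Pr\{T_j>t\}\le6e^{-t^2}$. Hence $Ee^{T_j^2/2}\le7$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_j\frac{\sqrt{N_j'}}N\,T_j\le\sqrt{\frac{\sum_jT_j^2}N}\le\sqrt{\frac{2K\ln7+2\ln(2/\delta)}N}.$$

Unconditionally, $\sum_j|\mu(X_j)-N_j/N|$ has mean at most $\sqrt{K/N}$. By (A), it exceeds its mean by more than $\sqrt{2\ln(2/\delta)/N}$ with probability at most $\delta/2$. Since $K/N\le\sqrt{K/N}$, the claim follows. □

## Appendix B.

This appendix proves Theorems 3 and 4. For $\omega\in\mathcal M$, let $\mathcal H$ be the set of functions $w:X\to[0,\omega(\infty)]$ with $\omega(w,\cdot)\le\omega$. It is compact in $C(X)$ and invariant under $w\mapsto\omega(\infty)-w$. Hence

$$\|\zeta\|_\omega=\sup_{w\in\mathcal H}\int w\,d\zeta$$

is a seminorm on signed measures of total mass zero. Let $\mu'$, $\mu''$ and $\mu_N$ be the empirical distributions of the first half, the second half and all of the inputs. By (D), $W(\omega)=\|\mu'-\mu''\|_\omega$.

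### B.1 Proof of Theorem 3

Put $b=\omega(\infty)$, $\ell_u=|\varepsilon-u(x)|-|\varepsilon|$, and

$$\Gamma=\max_{u\in\mathcal H\cup(-\mathcal H)}(P-P_N)\ell_u.$$

Let $A=\{\varepsilon\le0\}$ and $B=\{\varepsilon>0\}$. For $w\in\mathcal H$, we have $\ell_w=w$ on $A$ and $\ell_{-w}=w$ on $B$.

Condition on which samples lie in $A$ and on their values. The other samples are then independent with distribution $P(\cdot\mid B)$. So the conditional mean of $(P-P_N)(\ell_w1_B)$ is at most $b\,|P(B)-P_N(B)|$ in absolute value, and this bound has expectation at most $b/(2\sqrt N)$. Jensen's inequality gives

$$E\Gamma\ge E\sup_{w\in\mathcal H}(P-P_N)(w1_A)-\frac b{2\sqrt N}.$$

Using $-w$, the same inequality holds with $B$ in place of $A$. Adding the two,

$$2E\Gamma\ge E\|\mu-\mu_N\|_\omega-b/\sqrt N.$$

Given the first half of the inputs, $\mu-\mu_N$ has conditional mean $(\mu-\mu')/2$. Lemma 1, the triangle inequality and Jensen's inequality therefore give

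$$E\Omega(\omega)\le E\|\mu'-\mu''\|_\omega\le2E\|\mu-\mu'\|_\omega\le4E\|\mu-\mu_N\|_\omega.$$

Thus $Z=\Gamma-\Omega(\omega)/8$ has $EZ\ge-b/(2\sqrt N)\ge-\frac38b\eta$.

Changing one sample changes $\Gamma$ by at most $2b/N$. It changes $\Omega(\omega)=\int W(\psi_s)\,d\nu(s)$ by at most $b/M$. So $Z$ satisfies (A) with $c=9b/(4N)$, and with probability at least $1-\delta$,

$$Z\ge-\Big(\frac38+\frac9{4\sqrt2}\Big)b\eta\ge-2b\eta.$$

Take $g=f+u$, where $u$ attains the maximum in $\Gamma$. □

### B.2 Proof of Theorem 4

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$. Put $\rho(q)=1$ for $0\le q\le1$. For $q\ge1$, put

$$\rho(q)=q^{-1/2}\ \ (m=1),\qquad\rho(q)=\sqrt{(1+\ln q)/q}\ \ (m=2),\qquad\rho(q)=q^{-1/m}\ \ (m\ge3).$$

The function $\rho$ is nonincreasing, and $q\rho(q)$ is nondecreasing. We use the following matching theorem (Ajtai et al., 1984; Talagrand, 1992; see Bobkov and Ledoux, 2021, for all dimensions).

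**(E)** For two independent samples of size $n\ge1$ from one distribution on $[0,1]^m$, the least length of a perfect matching has mean $\lesssim n\rho(n)$. For the uniform distribution, its mean is $\asymp n\rho(n)$.

*Step 1: reduction to $\psi_s$.* Replacing $\omega(t)$ by $\omega(\min(t,1))$ does not change $\Psi$. Since $h_k\le\sqrt m$, it changes $\Omega$ by a factor of at most $\sqrt m$. Both $\Omega$ and $\Psi$ are linear, so by (2) it suffices to treat $\omega=\psi_s$ with $0<s\le1$. Put $q=Ns^m$. We first check that

$$\Psi(\psi_s)\asymp\rho(q). \tag{16}$$

For $m\ge3$ this is an equality. Let $m\le2$ and $a=N^{-1/m}$.

If $q\le1$, then $\Psi(\psi_s)\le2$. If $q\ge1$, the interval $[a,s]$ contributes exactly $2(q^{-1/2}-q^{-1})$ to $\Psi(\psi_s)$ for $m=1$, and exactly $\rho(q)-q^{-1/2}$ for $m=2$. The interval $[s,1]$ contributes at most $2q^{-1/2}$. This proves the upper bound in (16), and the lower bound for $q\ge4$.

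For $q\le4$, we have $\psi_s\ge1/4$ on $[a,\sqrt2a]\subset[a,1]$, and this interval contributes $\gtrsim1$. So (16) holds, and by Lemma 1 it remains to compare $EW(\psi_s)$ with $\rho(q)$.

*Step 2: the upper bound.* Since $W(\psi_s)\le1$, we may assume $q\ge1$. Partition $X$ into $K=\lceil1/s\rceil^m\lesssim N/q$ equal cubes. For a cube $Q$, let $n_Q'$ and $n_Q''$ count its inputs from the two halves, and put $n_Q=\min(n_Q',n_Q'')$. Call the first $n_Q$ inputs in $Q$ from each half *selected*.

Given the cube of each input, the inputs in $Q$ are independent with distribution $\mu(\cdot\mid Q)$. By (E) and scaling, the selected inputs in $Q$ can be matched at conditional mean $\psi_s$-cost $\lesssim n_Q\rho(n_Q)$. The two monotonicity properties give $n_Q\rho(n_Q)\le(n_Q+q)\rho(q)$. The total over all cubes is therefore $\lesssim(M+Kq)\rho(q)\lesssim N\rho(q)$.

Match the remaining inputs arbitrarily, at cost at most 1 per pair. The mean number of these pairs is

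$$\frac12\sum_QE|n_Q'-n_Q''|\le\frac12\sum_Q\sqrt{N\mu(Q)}\le\sqrt{KN}\lesssim Nq^{-1/2}\le N\rho(q).$$

Hence $EW(\psi_s)\lesssim\rho(q)$.

*Step 3: the lower bound.* Let $\mu$ be uniform. Since $W(\psi_s)$ is nonincreasing in $s$, the case $q<1$ follows from the case $q=1$. So assume $q\ge1$.

Put $r=1/(2\lceil1/s\rceil)$, so that $s/4\le r\le s/2$. Replace each cube of Step 2 by the cube of side $r$ at its lower corner. These $K\ge N/q$ smaller cubes are at mutual distance at least $r$. Define $n_Q$ and the selected inputs for them as before.

Write $\mu'-\mu''=\zeta_1+\zeta_2$, where $\zeta_1$ comes from the selected inputs and $\zeta_2$ from all others. Both have total mass zero. In each cube, exchange the positions of the $j$th selected inputs of the two halves, for every $j$. Given which inputs lie in which cubes, this preserves the distribution of the sample. It sends $(\zeta_1,\zeta_2)$ to $(-\zeta_1,\zeta_2)$. The triangle inequality then gives

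$$EW(\psi_s)=\tfrac12E\big(\|\zeta_1+\zeta_2\|_{\psi_s}+\|-\zeta_1+\zeta_2\|_{\psi_s}\big)\ge E\|\zeta_1\|_{\psi_s}. \tag{17}$$

Let $L_Q$ be the least Euclidean length of a perfect matching of the selected inputs in $Q$. By (D), it is attained in the dual by a 1-Lipschitz function $w_Q:Q\to[0,\sqrt m\,r]$. Define $w=w_Q/(\sqrt m\,s)$ on each $Q$. This function takes values in $[0,r/s]$ and is $(1/s)$-Lipschitz on each cube. Since different cubes are at least $r$ apart, $|w(x)-w(x')|\le\psi_s(\|x-x'\|_2)$ on their union. Applying (D) to the selected inputs with the metric $\psi_s\circ d$, we obtain

$$\|\zeta_1\|_{\psi_s}\ge\frac1{M\sqrt m\,s}\sum_QL_Q. \tag{18}$$

The counts $n_Q'$ and $n_Q''$ are independent binomial variables with mean $q'=Mr^m$, where $q'\asymp q$ and $q'\le q$. By the Paley–Zygmund inequality, each is at least $q'/2$ with probability at least $q'/(4(1+q'))\gtrsim1$. Hence, by (E),

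$$EL_Q\gtrsim r\,E[n_Q\rho(n_Q)]\gtrsim s\,q'\rho(q'/2)\gtrsim s\,q\rho(q).$$

Since $Kq\ge N$, (17) and (18) give $EW(\psi_s)\gtrsim\rho(q)$. □
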